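\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\fvs}{\operatorname{fvs}}
\newcommand{\vc}{\operatorname{vc}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\W}[1]{\mathsf{W}[#1]}
\newcommand{\poly}{|I|^{\Oh(1)}}
\newcommand{\tpe}{\textsc{$T$-path-Editing}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{Guiding a Present-Biased Agent\\ with Local and Rounded Path Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
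A present-biased agent gives too much weight to the next task, and may therefore change or abandon a plan. In \tpe, a principal deletes and adds as few arcs as possible so that the agent of Kleinberg and Oren reaches the goal through a prescribed set of tasks. Belova, Dementiev, Ignatiev and Sagunov (2026) solve this problem, with ties broken arbitrarily, in time $|L|^{\Oh(\tw)}m^{\Oh(1)}$. Here $\tw$ is the treewidth, $m$ is the number of arcs, and $L$ is the set of costs of paths to the goal.

We strengthen this theorem in two ways. First, we give an exact algorithm that only needs the costs of paths between the vertices of one bag and the goal. It implies their bound, and improves the running times $m^{\Oh(\vc^2)}$, $m^{\Oh(\fvs^2)}$ and $m^{\Oh(\td\cdot2^{\td})}$ for vertex cover, feedback vertex set and tree-depth to $m^{\Oh(\vc)}$, $m^{\Oh(\fvs)}$ and $m^{\Oh(2^{\td})}$. Second, we replace $|L|$ by $\Oh(\tw\cdot\log W/\varepsilon)$, where $W$ is the largest arc cost, at the price of a margin. The output is a valid solution with no more edits than any solution whose decisions survive a relative error of $\varepsilon$. For polynomially bounded costs, this algorithm is fixed-parameter tractable in $\tw$ and $1/\varepsilon$.

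We also prove lower bounds. Unless $\FPT=\W1$, there is no $f(\tw)m^{g(p)}$-time algorithm, where $p$ is the number of arcs on a longest path. This answers the open question of Belova et al. With arbitrary ties and a given decomposition of width $\tau$, our exact algorithm takes time $2^{\Oh(\tau)}|L|^{3\tau+3}$ up to a polynomial factor. When the bias is part of the input, lowering the coefficient $3$ would give an exponential speedup for formula satisfiability. If ties are instead broken by a fixed order, the problem is $\W1$-hard for $\tw+|L|$.
\end{abstract}

\section{Introduction}

People postpone and abandon worthwhile projects because effort today looms larger than effort tomorrow. Kleinberg and Oren~\cite{KO} describe this behavior by a walk in a task graph, in which the agent makes a new and biased plan at every vertex. Belova et al.~\cite{B24} added a principal who edits the graph so that certain tasks get done. The main theorem of Belova, Dementiev, Ignatiev and Sagunov~\cite{B26} shows that the best edits can be found efficiently when the graph has small treewidth and few distinct path costs. We study how much of the second assumption is needed.

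\para{Problem Setting.}
A planning model $(G,w,s,t,\beta,r)$ consists of a directed acyclic multigraph $G$, nonnegative integer arc costs $w$, a start $s$, a goal $t\ne s$, a rational bias $\beta\in(0,1]$, and a rational reward $r\ge0$. The \emph{perceived cost} of a path $e_1\dots e_j$ is $w(e_1)+\beta\sum_{i\ge2}w(e_i)$. The principal may delete arcs of $G$ and add arcs from a set $A$. We write $V$ and $E$ for the vertices and arcs of $G+A$, and put $n=|V|$ and $m=|E|$.

Let $H\subseteq E$ be the arc set after editing, and let $d_H(v)$ be the distance from $v$ to $t$ in $H$. For an arc $e=uv$ put
\[
\zeta_H(e)=w(e)+\beta\, d_H(v),
\]
and let $\zeta_H(u)$ be the minimum of this value over the arcs of $H$ leaving $u$, or $\infty$ if there are none. At $u\neq t$ the agent quits if $\zeta_H(u)>\beta r$. Otherwise it takes an arc attaining the minimum.

We describe tie-breaking by priorities $\pi\colon E\to[q]=\{1,\dots,q\}$. The \emph{key} of an arc $e$ is $(\zeta_H(e),\pi(e))$, and keys are compared lexicographically. The key of a path is its perceived cost together with the priority of its first arc. The agent may take any arc of minimum key. A \emph{run} is a possible walk of the agent from $s$. We speak of \emph{arbitrary ties} if $q=1$, and of a \emph{fixed order} if $\pi$ is injective. The model and the vertex cover algorithm of~\cite{B26} use a fixed order, while the proof of its treewidth theorem uses arbitrary ties.

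\begin{center}
\fbox{\parbox{0.93\linewidth}{\tpe\\
\textbf{Input:} A planning model with priorities, a set $A$ of arcs with costs such that $G+A$ is acyclic, and a set $T\subseteq E(G)$.\\
\textbf{Task:} Find a \emph{solution}, that is, a set $H\subseteq E$ in which every run reaches $t$ and traverses all of $T$, that minimizes the number $|H\triangle E(G)|$ of edits.}}
\end{center}

We assume that every vertex lies on an $s$--$t$ path of $G+A$, since other vertices do not affect the agent. Let $L$ be the set of costs of all paths of $G+A$ that end in $t$. Let $N=\max L$, let $W$ be the largest arc cost, and let $|I|$ be the input length.

\para{Model Example.}
Take vertices $s=v_0,\dots,v_k=t$ and an integer $d\ge k$. Join $v_{i-1}$ to $v_i$ by $d$ parallel arcs of costs $0,d^{i-1},\dots,(d-1)d^{i-1}$, and add an arc $v_iv_j$ for all $i<j$. Then $\tw=k$ and $|L|\geq d^k$, so the bound $|L|^{\Oh(\tw)}$ has exponent of order $k^2$ in $d$. Yet all distances to $t$ are determined by one outgoing arc per vertex, which leaves only $d^{\Oh(k)}$ possibilities. Our exact algorithm exploits such dependencies in every bag.

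\para{Graph Parameters and Parameterized Complexity.}
The treewidth $\tw$, vertex cover number $\vc$, feedback vertex set number $\fvs$ and tree-depth $\td$ refer to the undirected multigraph underlying $G+A$. For $\fvs$, two parallel arcs form a cycle. The number of arcs on a longest $s$--$t$ path is $p$. We refer to~\cite{book} for tree decompositions and the $\mathsf W$-hierarchy. In lower bounds, the functions $f,g$ and the exponents written as $o(\cdot)$ are computable. Our only complexity assumption is $\FPT\ne\W1$. The finer lower bounds are stated as reductions.

\para{Our Contribution.}
Let $B\subseteq V$ and $u\in B\setminus\{t\}$. A \emph{$B$-segment} from $u$ is a nonempty path from $u$ to $B\cup\{t\}$ with no internal vertex in $B$. Its \emph{type} consists of its last vertex, its cost and its key. Let $\sigma_B(u)$ be the number of types of $B$-segments from $u$. Let $\ell$ and $z$ be the largest numbers of distinct costs and of distinct keys, respectively, among the paths from a single vertex to $t$. Define
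\[
\Phi(B)=\prod_{u\in B\setminus\{t\}}\min\bigl\{(\sigma_B(u)+1)^2,\ (\ell+1)(z+1)\bigr\}.
\]

\begin{theorem}\label{thm:exact}
Given a tree decomposition of $G+A$ of width $\tau$, \tpe{} with any priorities can be solved in time $2^{\Oh(\tau)}\cdot\max_B\Phi(B)\cdot\poly$, where $B$ ranges over the bags.
\end{theorem}

\begin{corollary}\label{cor:landscape}
Up to a factor $\poly$, \tpe{} can be solved in time
\begin{enumerate}
\item[(a)] $m^{\Oh(\vc)}$, $m^{\Oh(\fvs)}$ and $m^{\Oh(2^{\td})}$, for any priorities;
\item[(b)] $2^{\Oh(\tau)}(q|L|^{3})^{\tau+1}$, given a decomposition of width $\tau$;
\item[(c)] $2^{\Oh(\tau)}(N+1)^{2\tau+2}$, given a decomposition of width $\tau$, for fixed $\beta$ and arbitrary ties.
\end{enumerate}
\end{corollary}

Part (b) with $q=1$ gives the main theorem of~\cite{B26} (the case $|L|=1$ is treated separately there). Part (a) improves the bounds $m^{\Oh(\vc^2)}$, $m^{\Oh(\fvs^2)}$ and $m^{\Oh(\td\cdot2^{\td})}$ of that paper.

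Our second algorithm does not count path costs at all. An \emph{$\varepsilon$-imprecise} agent at $u\ne t$ may quit whenever $(1+\varepsilon)\zeta_H(u)>\beta r$, and may take any arc $e$ with $\zeta_H(e)\le(1+\varepsilon)\zeta_H(u)$. We say that $H$ has \emph{margin $\varepsilon$} if every run of this agent reaches $t$ and traverses $T$. Let $\OPT_\varepsilon$ be the least number of edits that achieves margin $\varepsilon$.

\begin{theorem}\label{thm:margin}
Given an instance and a rational $\varepsilon\in(0,1]$, in time
\[
\bigl(2\tw\cdot\log_2(W+2)/\varepsilon\bigr)^{\Oh(\tw)}\cdot\poly
\]
one can either find a set $H$ with at most $\OPT_\varepsilon$ edits that is a solution for all priorities, or correctly report that $\OPT_\varepsilon=\infty$. For $W\le m^{\Oh(1)}$ the time is $(2\tw/\varepsilon)^{\Oh(\tw)}\poly$.
\end{theorem}

The output is optimal whenever some optimal solution has margin $\varepsilon$. We also show the following.
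\begin{itemize}
\item The problem is $\W2$-hard for $\vc$ already when $p=3$ and costs are polynomially bounded. Unless $\FPT=\W1$, this rules out the $f(\tw)m^{g(p)}$-time algorithm asked for in~\cite{B26}, and the margin in Theorem~\ref{thm:margin} cannot be dropped. Under the same assumption, the dependence on $|L|$ cannot be $|L|^{o(\tw)}$ (Theorem~\ref{thm:w2}).
\item A little-$o$ improvement of an exponent in Corollary~\ref{cor:landscape}(a) would give an $f(k)n^{o(k)}$-time algorithm for \textsc{Dominating Set} or $k$-\textsc{Sum} (Theorem~\ref{thm:w2} and Proposition~\ref{prop:td}).
\item Lowering the coefficient $3$ in (b), with $\beta$ part of the input, or the coefficient $2$ in (c), would give an exponential speedup for formula satisfiability (Theorem~\ref{thm:exponent}).
\item With a fixed order, the problem is $\W1$-hard for $\tw+|L|$ (Theorem~\ref{thm:order}). Thus the tie convention in the proof of the main theorem of~\cite{B26} is essential.
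\end{itemize}

\para{Related Work.}
Deleting arcs so that the agent does not quit was proposed in~\cite{KO} and shown to be NP-hard in~\cite{Tang,AK}. Prescribed tasks were introduced in~\cite{B24}. From~\cite{B26} we take the plan of guessing distances, marking the vertices that the agent can visit, and forbidding arcs that skip a prescribed task. The tables of~\cite{B26} hold three elements of $L$ per vertex, so the coefficient $3$ in (b) is implicit there. What is new in Theorem~\ref{thm:exact} is that the labels of a bag are generated jointly from its segments.

The problem is close to \textsc{Length-Bounded Cut}. Kolman~\cite{Kolman} solves that problem on bounded treewidth with distance labels. Its $\W1$-hardness for pathwidth and for feedback vertex set is proved in~\cite{DK} and~\cite{BHK}. Rounding table entries geometrically on a balanced decomposition is a technique of Lampis~\cite{Lampis}. That technique is designed for quantities built by addition, whereas we must control differences of distances. We therefore round the gaps between labels, and reconcile the bags by stretching the number line.

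Encoding a pair of values by a difference is a known device in hardness proofs for difference constraints; see~\cite{DJOO}, and~\cite{FGJLV} for the problem of satisfying as many such constraints as possible. The regrouping of variables in the proof of Theorem~\ref{thm:w2} follows Chen et al.~\cite{CHKX}.

\section{Exact Algorithm with Local Path Costs}

In this section we prove Theorem~\ref{thm:exact}. Fix a topological order of $V$. Adapting a notion of~\cite{B26}, call an arc $e=uv$ \emph{$T$-avoiding} if some arc of $T\setminus\{e\}$ has its tail $x$ in the range $u\le x<v$.

\begin{observation}\label{obs:avoid}
An $s$--$t$ path contains $T$ if and only if it has no $T$-avoiding arc.
\end{observation}
\begin{proof}
Let $e'\in T$ have tail $x$. The path has exactly one arc $uv$ with $u\le x<v$, and $e'$ itself satisfies this condition. So the path contains $e'$ if and only if that arc is $e'$.
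\end{proof}

Both of our algorithms use the same dynamic program. Root the tree decomposition, and assign each arc to one node whose bag contains both its ends. Every vertex $u$ has two \emph{demands}, $(u,1)$ and $(u,2)$.

\begin{definition}
A \emph{state system} lists a set of states for every node $a$. A state specifies which demands of the bag $B_a$ are \emph{active}, which arcs assigned to $a$ are \emph{allowed}, and which active demands of its tail each allowed arc \emph{meets}. Certain pairs of states at adjacent nodes are \emph{compatible}, and compatible states agree on the active demands of common vertices. All these conditions are testable in time polynomial in the input and the state descriptions.

A set $H\subseteq E$ is \emph{accepted} if one can choose a state at each node so that adjacent states are compatible, all arcs of $H$ are allowed, and every active demand is met by an arc of $H$.
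\end{definition}

\begin{lemma}\label{lem:dp}
Suppose that the width is $\tau$ and each node has at most $S$ states. An accepted set with the fewest edits can be found, if one exists, in time $2^{\Oh(\tau)}S^2$ times a polynomial in the input length and the length of a state. If states are labelings of bags, and compatibility means agreement on common vertices, then $S^2$ can be replaced by $S$.
\end{lemma}

The proof is standard and is given in Appendix~\ref{app}.

The \emph{true labeling} of a solution $H$ is the pair $(D,Z)$ defined as follows. We put $D=d_H$. For $u\ne t$, the value $Z(u)$ is the minimum key of an arc of $H$ leaving $u$ if some run visits $u$, and $\bot$ otherwise. The next lemma is the source of the speedup.

\begin{lemma}\label{lem:lists}
For each bag $B$, in time $\Phi(B)\poly$ one can list at most $\Phi(B)$ labelings of $B\setminus\{t\}$ that include the restriction of the true labeling of every solution.
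\end{lemma}
\begin{proof}
Put $D(t)=0$ and process $B\setminus\{t\}$ in reverse topological order. Extend each partial labeling to the next vertex $u$ in all ways with
\[
D(u)\in\{\infty\}\cup\{c+D(x)\},\qquad
Z(u)\in\{\bot\}\cup\{(\xi+\beta D(x),\,i)\}.
\]
In each of the two sets, $(x,c,(\xi,i))$ ranges over the types of $B$-segments from $u$ with $D(x)<\infty$. The vertex $x$ comes after $u$, so it is already labeled. Duplicate values are removed.

Each set has at most $\sigma_B(u)+1$ elements. By induction, every finite $D(u)$ is the cost of a $u$--$t$ path, and every $Z(u)\neq\bot$ is the key of such a path. So the two sets also have at most $\ell+1$ and $z+1$ elements, and the list has at most $\Phi(B)$ members.

Let $H$ be a solution with $d_H(u)<\infty$. Cut a shortest $u$--$t$ path of $H$ at its first vertex $x\in B\cup\{t\}$ after $u$. This gives a segment of some cost $c$ with $d_H(u)=c+d_H(x)$. If a run visits $u$, cut in the same way the path made of an arc of minimum key and a shortest path from its head. This shows that the true $Z(u)$ is in the second set. By induction, the true labeling is listed.

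It remains to bound the time. Appending one fixed $x$--$t$ path to all segments from $u$ to $x$ turns distinct types into distinct pairs (cost, key). Hence $\sigma_B(u)\le(|B|+1)\ell z$, and $\sigma_B(u)$ is at most $|B|+1$ times the factor of $u$ in $\Phi(B)$.

To find the types, consider the vertices $v$ that are internal to some segment from $u$, in reverse topological order. For each, compute the pairs (last vertex, cost) of the paths that go from $v$ to their first vertex in $B\cup\{t\}$. Prefixing a fixed $u$--$v$ path that avoids $B\setminus\{u\}$ shows that there are at most $\sigma_B(u)$ such pairs. So both finding the types and extending one partial labeling take time $\sigma_B(u)\poly$. The bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Call $u$ \emph{marked} if $u=t$ or $Z(u)\ne\bot$. The states of a node are the labelings from Lemma~\ref{lem:lists} in which $s$, if present, is marked, and each key $Z(u)$ has first coordinate at most $\beta r$. States are compatible if they agree on common vertices.

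For $e=uv$ put $\kappa(e)=(w(e)+\beta D(v),\pi(e))$. The arc $e$ is allowed if
\begin{enumerate}
\item[(E1)] $D(u)\le w(e)+D(v)$, and
\item[(E2)] when $u$ is marked, $Z(u)\le\kappa(e)$, with strict inequality if $e$ is $T$-avoiding or $v$ is unmarked.
\end{enumerate}
For $u\ne t$, the demand $(u,1)$ is active if $D(u)<\infty$, and is met by equality in (E1). The demand $(u,2)$ is active if $u$ is marked, and is met by equality in (E2). The demands of $t$ are inactive.

\para{Every solution is accepted.}
Use its true labeling. Condition (E1) and all demands hold by definition. An arc of minimum key at a visited vertex lies on a run. So its head is visited, and it is not $T$-avoiding by Observation~\ref{obs:avoid}. This gives (E2).

\para{Every accepted set is a solution.}
The chosen states combine into one labeling of $V$. By (E1) and the first demands, reverse topological induction gives $D=d_H$. By (E2) and the second demands, $Z(u)$ is the minimum key at each marked $u\ne t$. The agent therefore does not quit at $u$, and each arc it can take leads to a marked vertex and is not $T$-avoiding. Since $s$ is marked, every run reaches $t$ and traverses $T$.

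The second bound of Lemma~\ref{lem:dp} gives the running time.
\end{proof}

\section{Parameter Landscape}

We now estimate $\Phi$ for suitable decompositions.

\begin{proof}[Proof of Corollary~\ref{cor:landscape}]
\textbf{Vertex cover and feedback vertex set.}
Find a minimum vertex cover or feedback vertex set $S$ by trying all sets in order of size, in time $n^{\Oh(|S|)}$. The graph without $S$ is a forest. Take a decomposition of it of width at most one, and add $S$ to every bag. The interior of a segment is a path in this forest, so the segment is determined by its first and last arcs. Thus $\sigma_B(u)\le m^2$ and $\Phi(B)\le(m^2+1)^{2(|S|+2)}$.

\para{Tree-depth.}
Let $h=\td$, where we count vertices in the height of an elimination tree. An optimal elimination tree can be found in time $2^{\Oh(h^2)}n^{\Oh(1)}$~\cite{Reidl}. Its root-to-leaf paths are the bags of a tree decomposition. Let $B=\{u_1,\dots,u_j\}$ be such a path, listed from the root.

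Consider a segment from $u_i$ with nonempty interior. The interior is connected and avoids $B$, so it lies in one subtree hanging from some $u_{i'}$. It contains a neighbor of $u_i$, so $i'\ge i$. Hence the interior is a path in a graph of tree-depth at most $h-i$, and has at most $2^{h-i}-1$ vertices. Every segment from $u_i$ thus has at most $2^{h-i}$ arcs, and
\[
\Phi(B)\le\prod_{i=1}^{j}(m+1)^{2\cdot2^{h-i}}\le(m+1)^{2^{h+1}}.
\]
This proves (a).

\para{Few path costs.}
We have $\ell\le|L|$. The perceived cost of a path to $t$ is determined by its cost with and without its first arc, so $z\le q|L|^2$. This proves (b). A decomposition of width at most $2\tw+1$ can be found in time $2^{\Oh(\tw)}n$~\cite{Korhonen}, so for $q=1$ and $|L|\ge2$ we recover the bound $|L|^{\Oh(\tw)}\poly$.

If $\beta=\beta_1/\beta_2$ with integers $\beta_1,\beta_2$, then perceived costs are multiples of $1/\beta_2$ in $[0,N]$. For $q=1$ this gives $z\le\beta_2N+1$. Together with $\ell\le N+1$, this proves (c).
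\end{proof}

\section{Algorithm for Solutions with a Margin}

In this section we prove Theorem~\ref{thm:margin}. Rounding each distance separately loses too much, because an arc may be far cheaper than the distances of its ends. Instead, we sort the distances in a bag and round the gaps between consecutive ones. Different bags will then disagree on their common vertices. We show that increasing maps of small distortion remove the disagreement.

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Replacing $\varepsilon$ by $1/\lceil1/\varepsilon\rceil$, we may assume that $1/\varepsilon$ is an integer. Bodlaender and Hagerup~\cite{BH} show that a decomposition of width $\tau'$ can be turned in polynomial time into one of width at most $3\tau'+2$ and depth $\Oh(\log n)$. Combining this with~\cite{Korhonen} and adding $t$ to all bags, we get a decomposition of width $\tau=\Oh(\tw)$ with at most $h=\Oh(\log n)$ nodes on each root-to-leaf path. Put
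\[
\rho=1+\frac{\varepsilon}{8h+6},\qquad\lambda=\rho^h,\qquad
\mathcal G=\{0\}\cup\{\rho^j: j\in\mathbb Z,\ 1\le\rho^j\le N\}.
\]
Then
\begin{equation}\label{eq:slack}
\rho^3\lambda^4=\rho^{4h+3}\le e^{\varepsilon/2}\le1+\varepsilon.
\end{equation}

\para{The state system.}
A state at node $a$ consists of two maps. The first is $D_a\colon B_a\to[0,\infty]$, where $D_a(t)=0$ and consecutive distinct finite values differ by an element of $\mathcal G$. The second is $Z\colon B_a\setminus\{t\}\to\mathcal G\cup\beta\mathcal G\cup\{\bot\}$. Marked vertices are defined as before. We require that $s$, if present, is marked, and that $(1+\varepsilon)Z(u)\le\beta r$ for each marked $u\ne t$.

States at adjacent nodes $a,b$ are compatible if the following hold on $B_a\cap B_b$. They have the same map $Z$ and the same vertices of infinite label. For any two vertices $u,v$ of finite label, the differences $D_a(u)-D_a(v)$ and $D_b(u)-D_b(v)$ are both zero or have ratio in $[1/\rho,\rho]$.

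Call an arc $e=uv$ \emph{dangerous} if $u$ is marked, and $e$ is $T$-avoiding or $v$ is unmarked. An arc $e=uv$ assigned to $a$ is allowed if
\begin{enumerate}
\item[(M1)] $D_a(u)\le D_a(v)+w(e)$, and
\item[(M2)] when $e$ is dangerous, $w(e)+\beta D_a(v)>(1+\varepsilon)Z(u)/\rho$.
\end{enumerate}
For $u\neq t$, the demand $(u,1)$ is active if $D_a(u)<\infty$, and $e$ meets it if
\[
D_a(u)\ge D_a(v)+w(e)/\rho.
\]
The demand $(u,2)$ is active if $u\ne t$ is marked, and $e$ meets it if
\[
w(e)+\beta D_a(v)\le\rho Z(u).
\]
The demands of $t$ are inactive. The algorithm returns an accepted set with the fewest edits, or reports $\OPT_\varepsilon=\infty$ if there is none.

\para{Every set with margin $\varepsilon$ is accepted.}
Let $H$ have margin $\varepsilon$. Mark the vertices that the imprecise agent can visit. For marked $u\ne t$, the value $\zeta_H(u)$ lies in $[1,N]$ if the first arc of a best plan has positive cost. Otherwise it is $\beta$ times an integer in $[0,N]$. So we can choose $Z(u)\in\mathcal G\cup\beta\mathcal G$ with
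\[
Z(u)\le\zeta_H(u)\le\rho Z(u).
\]
The imprecise agent cannot quit at $u$, so $(1+\varepsilon)Z(u)\le\beta r$.

In each bag, sort the distinct finite values of $d_H$. They start at $d_H(t)=0$, and their gaps are integers in $[1,N]$. Round each gap down to $\mathcal G$, and let $D_a$ be the resulting labeling, keeping infinite values. For $u,v\in B_a$ with $d_H(v)\le d_H(u)<\infty$, summing over the gaps gives
\begin{equation}\label{eq:gaps}
\frac{d_H(u)-d_H(v)}{\rho}\le D_a(u)-D_a(v)\le d_H(u)-d_H(v).
\end{equation}
This implies compatibility and (M1). It also shows that the first arc of a shortest path from $u$ meets $(u,1)$.

Comparing with $t$ in \eqref{eq:gaps}, we get $\zeta_H(e)/\rho\le w(e)+\beta D_a(v)\le\zeta_H(e)$ for each arc $e=uv$ assigned to $a$. Thus an arc attaining $\zeta_H(u)$ meets $(u,2)$. The imprecise agent cannot take a dangerous arc, so each such arc of $H$ has $\zeta_H(e)>(1+\varepsilon)\zeta_H(u)$. This gives (M2).

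\para{Gluing the labels.}
Now let $H$ be accepted, and fix states that witness this. We define an increasing piecewise linear bijection $\phi_a$ of $[0,\infty)$ for every node $a$, extended by $\phi_a(\infty)=\infty$. At the root, it is the identity.

Let $b$ be a child of $a$. Let $\psi_b$ send $D_b(v)$ to $D_a(v)$ for all $v\in B_a\cap B_b$ of finite label. Interpolate linearly between these points, and continue with slope one after the last. By compatibility, $\psi_b$ is well defined and has all slopes in $[1/\rho,\rho]$. It fixes $0$, since $t\in B_a\cap B_b$. Put $\phi_b=\phi_a\circ\psi_b$.

All slopes of every $\phi_a$ lie in $[1/\lambda,\lambda]$. Also $\phi_b(D_b(v))=\phi_a(D_a(v))$ for common vertices $v$ of adjacent nodes. The nodes containing $v$ are connected, so $D(v)=\phi_a(D_a(v))$ does not depend on $a$. It satisfies $D_a(v)/\lambda\le D(v)\le\lambda D_a(v)$.

By (M1), each arc $e=uv$ of $H$ has $D(u)\le D(v)+\lambda w(e)$. Summing along a shortest path gives $D(u)\le\lambda d_H(u)$. By the first demands, each $u\ne t$ with $D(u)<\infty$ has an arc $e=uv$ in $H$ with $D(u)\ge D(v)+w(e)/(\rho\lambda)$. Following these arcs to $t$ gives $d_H(u)\le\rho\lambda D(u)$. Therefore, for every node $a$ and every $v\in B_a$,
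\begin{equation}\label{eq:close}
\lambda^{-2}D_a(v)\le d_H(v)\le\rho\lambda^2D_a(v).
\end{equation}

\para{Every accepted set is a solution.}
Let $u\ne t$ be marked. Apply \eqref{eq:close} to the head of the arc that meets $(u,2)$. With \eqref{eq:slack}, we get
\[
\zeta_H(u)\le\rho^2\lambda^2Z(u)\le(1+\varepsilon)Z(u)\le\beta r.
\]
So the agent does not quit at $u$. For a dangerous arc $e\in H$ leaving $u$, (M2), \eqref{eq:close} and \eqref{eq:slack} give
\[
\zeta_H(e)>\frac{1+\varepsilon}{\rho\lambda^2}\,Z(u)\ge\rho^2\lambda^2Z(u)\ge\zeta_H(u).
\]
Thus the agent never takes a dangerous arc, whatever its priorities. It starts at a marked vertex and stays on marked vertices. By Observation~\ref{obs:avoid}, $H$ is a solution.

\para{Running time analysis.}
A state is determined by an ordering of the bag, the gaps, the infinite labels, and $Z$. So there are $(2\tau|\mathcal G|)^{\Oh(\tau)}$ states per node. Since $N\le nW$, we have $|\mathcal G|=\Oh(\log^2n\cdot\log_2(W+2)/\varepsilon)$. All numbers are rational, with length polynomial in $|I|$ and $|\mathcal G|$.

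Apply Lemma~\ref{lem:dp} and the inequality $(\log n)^{\Oh(\tau)}\le(2\tau)^{\Oh(\tau)}n$ to obtain the stated time. For $W\le m^{\Oh(1)}$, the same inequality absorbs the factor $\log_2(W+2)$.
\end{proof}

\section{Hardness of \tpe}

Our main reductions use one gadget, which makes the distances to $t$ satisfy a given system of constraints.

A \emph{constraint system} has \emph{upper} variables with domain $[h]$, \emph{lower} variables with domain $[g]$, and $c\ge1$ constraints. A constraint $(x,y,R)$ requires the values of an upper variable $x$ and a lower variable $y$ to form a pair in $R\subseteq[h]\times[g]$. Every variable occurs in some constraint. Put $\Lambda=(g+1)h+1$.

For $X\subseteq[\Lambda]$, an \emph{$X$-bundle} consists of $\Lambda$ parallel arcs. The $j$-th arc costs $j$ if $j\in X$, and $j-1$ otherwise.

\begin{observation}\label{obs:bundle}
For an integer $\Delta\le\Lambda$, at least $\Delta-1$ arcs of an $X$-bundle cost less than $\Delta$. Equality holds if and only if $\Delta\in X$, and in that case some arc costs exactly $\Delta$.
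\end{observation}
\begin{proof}
For $\Delta\le0$ the count is $0>\Delta-1$. For $\Delta\ge1$, the arcs with $j<\Delta$ are counted and those with $j>\Delta$ are not. The arc $j=\Delta$ is counted exactly when $\Delta\notin X$.
\end{proof}

The \emph{network} of the system with multiplicity $Q$ has a source $o$, the sink $t$, and one vertex per variable. For each constraint $(x,y,R)$ it has $Q$ \emph{chains}. A chain consists of bundles from $o$ to $x$, from $x$ to $y$, and from $y$ to $t$, with the respective sets
\[
\{\Lambda-(g+1)i:i\in[h]\},\qquad\{(g+1)i-j:(i,j)\in R\},\qquad[g].
\]
The \emph{potential} of an assignment $\alpha$ is $\Lambda$ at $o$, $(g+1)\alpha(x)$ at an upper variable $x$, $\alpha(y)$ at a lower variable $y$, and $0$ at $t$. Put $K=Qc(\Lambda-3)$.

\begin{lemma}\label{lem:network}
\begin{enumerate}
\item[(a)] Let $H$ be obtained from the network by deleting arcs and possibly adding other vertices and arcs. Suppose that $d_H(o)\ge\Lambda$. Then at least $K$ network arcs were deleted. If fewer than $K+Q$ were deleted, then $d_H$ agrees on the variables with the potential of a satisfying assignment.
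\item[(b)] For every satisfying assignment, one can delete $K$ arcs so that the distances to $t$ in the remaining network equal its potential.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $D=\min\{d_H,\Lambda\}$. Every network arc $uv$ that costs less than $D(u)-D(v)$ was deleted. The three differences along a chain sum to $\Lambda$. By Observation~\ref{obs:bundle}, the chain loses at least $\Lambda-3$ arcs, and it loses more unless all three differences lie in their sets. If this fails for one chain, it fails for all $Q$ chains of the same constraint.

So with fewer than $K+Q$ deletions, all differences lie in their sets. For a constraint $(x,y,R)$ we then have $D(x)=(g+1)i$ and $D(y)=j$ with $i\in[h]$ and $j\in[g]$. The number $(g+1)i-j$ determines such a pair, so $(i,j)\in R$. These values of $D$ are below $\Lambda$, so they equal $d_H$.

(b) Delete the arcs that cost less than the drop in potential along them. By Observation~\ref{obs:bundle}, each chain loses $\Lambda-3$ arcs, and the cheapest remaining arc of each bundle costs exactly the drop.
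\end{proof}

We also use a standard encoding of \textsc{Clique}. To look for a clique of size $\kappa\ge2$ in a graph on $n_0$ vertices, take $\kappa$ groups of $\lceil\log_2n_0\rceil$ Boolean variables. For any two groups, and any two values that do not name adjacent vertices, add a clause excluding this combination. We call the result the \emph{clique formula}. It has $\Oh(\kappa^2n_0^2)$ clauses.

\begin{theorem}\label{thm:w2}
Fix a rational $\beta\in(0,1]$. The following hold for arbitrary ties and for a fixed order, even if $A=\emptyset$, $|T|=1$ and costs are polynomially bounded.
\begin{enumerate}
\item[(a)] \tpe{} is $\W2$-hard for $\vc$ when $p=3$. Without parallel arcs, it is $\W2$-hard for $\fvs+\td$ when $p=6$.
\item[(b)] Unless $\FPT=\W1$, it cannot be solved in time $f(\tw)m^{g(p)}$ or $f(\tw)|L|^{o(\tw)}\poly$.
\item[(c)] An algorithm with running time $f(\vc)m^{o(\vc)}$ or $f(\fvs)m^{o(\fvs)}$ would solve $k$-\textsc{Dominating Set} on $n_0$ vertices in time $f'(k)n_0^{o(k)}$.
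\end{enumerate}
\end{theorem}
\begin{proof}
Consider variables $y_1,\dots,y_k$ over $[g]$ and clauses $C$ of the form ``$y_i\in C_i$ for some $i$''. Make the $y_i$ lower variables. For each clause add an upper variable $x_C$ over $[k]$, and for each $i$ add the constraint ``$x_C\ne i$ or $y_i\in C_i$''. This system is satisfiable exactly when the clauses are. Take its network with $Q=1$, so that $\Lambda=\Oh(kg)$.

Write $\beta=\beta_1/\beta_2$. Multiply the costs of the arcs leaving $o$ by $2\beta_1$, and all other costs by $2\beta_2$. An $o$--$t$ path of original cost $\gamma$ now has perceived cost $2\beta_1\gamma$. Put $s=o$, add an arc $e^*=st$ of cost $2\beta_1\Lambda-1$, and set $T=\{e^*\}$ and $r=2\beta_2\Lambda$.

By parity, $e^*$ is never involved in a tie, and its cost is below $\beta r$. So $H$ is a solution if and only if it contains $e^*$ and all its other $s$--$t$ paths have original cost at least $\Lambda$. By Lemma~\ref{lem:network}, $K$ edits suffice exactly when the clauses are satisfiable.

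We have $p=3$ and $|L|=\Oh(kg)$, and $S=\{s,t,y_1,\dots,y_k\}$ is a vertex cover. To remove parallel arcs, subdivide each arc, give the second half cost $0$, and let $T$ consist of the first half of $e^*$. This preserves the optimum and gives $p=6$. Deleting $S$ now leaves disjoint stars, so $\fvs\le k+2$ and $\td\le k+4$.

For \textsc{Dominating Set}, take $g=n_0$ and one clause per vertex, with every $C_i$ equal to its closed neighborhood. The instance has size polynomial in $n_0$. This proves (a), (c), and the first bound in (b).

For the second bound, suppose that the exponent of $|L|$ is $e(\tw)=o(\tw)$. Given a clique formula, find $k\ge\kappa$, depending only on $\kappa$, such that $e(\tau)\le k/\kappa$ for all $\tau\le k+2$. Split the Boolean variables evenly into $k$ blocks, and let $y_i$ encode an assignment of block $i$. We can take $g\le2(2n_0)^{\kappa/k}$. The instance has size polynomial in $k$ and $n_0$, and $|L|^{e(\tw)}\le\Oh(k)^{k}\cdot2n_0$. So \textsc{Clique} would be in $\FPT$.
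\end{proof}

The value $p=3$ is the smallest possible unless $\FPT=\W2$. For $p\le2$ the set $\{s,t\}$ is a vertex cover, and Corollary~\ref{cor:landscape} gives polynomial time.

Before subdivision, every solution of the instances above has margin $\varepsilon=1/(2\beta_1\Lambda)$, and $1/\varepsilon=\Oh(kg)$. The last paragraph of the proof therefore also applies with $1/\varepsilon$ in place of $|L|$. Unless $\FPT=\W1$, the guarantee of Theorem~\ref{thm:margin} cannot be achieved in time $f(\tw)(1/\varepsilon)^{o(\tw)}\poly$, even for polynomially bounded costs.

For tree-depth we use a variant of the reduction from $k$-\textsc{Sum} in~\cite{B26}. The input consists of sets $X_1,\dots,X_k$ of at most $n_0$ nonnegative integers each, and a target $S\ge0$. The task is to pick one element from each set so that the sum is $S$.

\begin{proposition}\label{prop:td}
An $f(\td)m^{o(2^{\td})}\poly$-time algorithm for \tpe{} would solve $k$-\textsc{Sum} in time $f'(k)n_0^{o(k)}$ times a polynomial in the input length.
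\end{proposition}
\begin{proof}
Double all numbers, so that they are even. For each $x\in X_i$, put an arc $v_{i-1}v_i$ of cost $x$ into $A$, where $v_k=t$. Let $G$ have arcs $sa$, $ab$, $bt$ and $av_0$, of costs $S+2$, $0$, $S+3$ and $2$. Set $\beta=1/2$, $r=3S+6$ and $T=\{bt\}$.

The agent leaves $s$ only if $d_H(v_0)\le S$. So a solution with at most $k$ edits adds one arc for each $X_i$ and changes nothing else. Let $\Sigma$ be the total cost of the added arcs. The agent leaves $s$ exactly when $\Sigma\le S$. At $a$ it compares $(S+3)/2$ with $(\Sigma+4)/2$, and by parity goes to $b$ exactly when $\Sigma\ge S$. It quits at neither $a$ nor $b$. Hence $k$ edits suffice if and only if $\Sigma=S$ is achievable.

Deleting $s,a,b$ leaves a path on $k+1$ vertices, up to parallel arcs. So $2^{\td}=\Oh(k)$.
\end{proof}

\para{Storing three numbers in one vertex.}
Theorem~\ref{thm:w2} uses only the distance of each vertex. A vertex on the agent's path also has a key, and we now use it as additional memory.

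Fix integers $k,\eta,M\ge1$, a bias $\beta\in[1/3,1/2]$, and integer pairs
\[
(a_j,b_j)\in[1,\eta]\times(6\eta,7\eta],\qquad j\in[M].
\]
We consider two cases. In the \emph{strict case}, $a_j+\beta b_j$ is strictly increasing in $j$ and ties are arbitrary. In the \emph{ordered case}, all pairs are equal and the reduction chooses a fixed order.

\begin{lemma}\label{lem:hubs}
Let $\varphi$ be a Boolean formula whose variables are split into $k$ blocks, each with at most $M\eta$ assignments. In either case, in time polynomial in $|\varphi|,k,M,\eta$ and the length of $\beta$, one can construct an instance with bias $\beta$ and $N=\Oh(k\eta)$, a tree decomposition of width at most $k+5$, and a budget. The instance has a solution within the budget if and only if $\varphi$ is satisfiable.
\end{lemma}
\begin{proof}
By Barrington's theorem~\cite{Barrington}, applied after balancing the formula~\cite{Spira}, we can convert $\varphi$ in polynomial time into a branching program of width $5$. The program starts in state $1$ and has $\mu\ge1$ steps. Step $\iota$ reads one variable, with value $\chi$, and changes the state $\omega\in[5]$ to $\delta_\iota(\omega,\chi)$. The final state is $2$ exactly when $\varphi$ is true.

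Let $i(\iota)$ be the block read at step $\iota$, and let $\mu_i$ be the number of steps that read block $i$. For each block, let the integer pairs in $[M]\times(5\eta,6\eta]$ encode its assignments by a fixed surjection.

\para{The constraint system.}
Take $g=15\eta$ and $h=20$, so that $\Lambda=300\eta+21$. The lower variables and their permitted values are:
\begin{itemize}
\item \emph{hubs} $u_i$ for $i\in[k]$, with values in $(5\eta,6\eta]$;
\item \emph{exits} $y_{ij}$ for $i\in[k]$ and $j\in[M]$, with value $b_j$;
\item \emph{probes} $x_{\iota j}$ for $\iota\in[\mu]$ and $j\in[M]$, with value $b_j$ (\emph{low}) or $15\eta$ (\emph{high});
\item \emph{links} $v_0,\dots,v_{\mu M}$, with values in $[5]$, where $v_0=1$ and $v_{\mu M}=2$.
\end{itemize}
Each restriction is imposed by a constraint with a private upper variable. The probe $x_{\iota j}$ \emph{belongs} to the hub $u_{i(\iota)}$, and $j$ is its \emph{index}.

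For each $\iota$ and $j$ there is an upper variable $c_{\iota j}$, called a \emph{selector}. Its $20$ values are the pairs $(\omega,\chi)\in[5]\times\{<,>,0,1\}$. In lexicographic order of $(\iota,j)$, the selectors are placed between consecutive links. The constraints of $c_{\iota j}$ are:
\begin{itemize}
\item The preceding link equals $\omega$. The following link equals $\delta_\iota(\omega,\chi)$ if $\chi\in\{0,1\}$, and $\omega$ otherwise.
\item The probe $x_{\iota j}$ is low if and only if $\chi$ is $<$.
\item For $j<M$, the probe $x_{\iota,j+1}$ is high if and only if $\chi$ is $>$. For $j=M$, $\chi$ is not $>$.
\item If $\chi\in\{0,1\}$, then $\chi$ is the value of the variable read at step $\iota$, in the assignment encoded by $j$ and the value of $u_{i(\iota)}$.
\end{itemize}
Say that the probes \emph{show} $J_1,\dots,J_k\in[M]$ if a probe of $u_i$ is high exactly when its index is at most $J_i$. In that case $c_{\iota j}$ has $\chi\in\{0,1\}$ precisely for $j=J_{i(\iota)}$, and the links follow the program. So given values of the hubs and such values of the probes extend to a satisfying assignment of the system if and only if the pairs $(J_i,\text{value of }u_i)$ encode a satisfying assignment of $\varphi$.

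\para{The instance.}
Take the network with $Q=\mu M+3k+1$. The budget is $K+Q-1$. An arc is \emph{protected} if it has $K+Q$ parallel copies. The graph $G$ consists of the network and the following arcs:
\begin{itemize}
\item a protected arc $so$ of cost $0$;
\item arcs $ss'$, $s's''$, $s''u_1$ and $s't$, of costs $0$, $0$, $\Lambda$ and $\Lambda-1$;
\item for each probe $x_{\iota j}$, a protected arc from $u_{i(\iota)}$ to it of cost $a_j$, and a \emph{toll arc} from it to $t$ of cost $b_j$;
\item an arc $u_{k+1}t$ of cost $6\eta$, where $u_{k+1}$ is a new vertex.
\end{itemize}
For each $i\in[k]$ and $j\in[M]$, the set $A$ contains a \emph{route} $(i,j)$. This is a path from $u_i$ to $u_{i+1}$ with $\mu_i(M-j)+3$ arcs. Its first arc is $u_iy_{ij}$ and costs $a_j$. Its last arc costs $2\eta$, and its other arcs cost $0$. Its internal vertices other than $y_{ij}$ are new. Set $T=\{ss',u_{k+1}t\}$ and $r=6\Lambda$.

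In the ordered case, the arcs $so$ precede $ss'$. At each hub, the arcs to probes and exits are ordered by their index $j$, with probes before the exit of the same index. The rest of the order is arbitrary.

The graph $G+A$ is acyclic. A path in it uses at most $k$ routes, each of cost at most $3\eta$, and $\Oh(1)$ other arcs. So $N=\Oh(k\eta)$.

Delete the $k+3$ vertices $o,t,u_1,\dots,u_{k+1}$. What remains consists of paths and of the sequence of links and selectors, with pendant vertices attached, and with each probe adjacent to at most two consecutive selectors. It has treewidth at most two, which gives the decomposition.

\para{A solution gives a satisfying assignment.}
Let $H$ be a solution within the budget. A copy of $so$ survives, and no run takes it. In both cases this forces $d_H(o)>d_H(s')\ge\Lambda-1$. By Lemma~\ref{lem:network}(a), at least $K$ network arcs were deleted, and $d_H$ gives a satisfying assignment of the system.

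Fix a run. To get from $s'$ to $u_{k+1}$, it must follow some route $(i,J_i)$ for every $i$. The first arc of this route has perceived cost $a_{J_i}+\beta b_{J_i}$. Suppose that a probe of $u_i$ with index $j\le J_i$ is low. Then a surviving arc to this probe has perceived cost $a_j+\beta b_j$, and its key is no larger than that of the route's first arc. So some run enters the probe, from which $u_{k+1}$ is unreachable. This is a contradiction.

Hence these $\mu_iJ_i$ probes are high, and their toll arcs were deleted. Together with the added routes, this accounts for
\[
\sum_{i=1}^k\bigl(\mu_iJ_i+\mu_i(M-J_i)+3\bigr)=Q-1
\]
edits outside the network. The budget is exhausted, so all other toll arcs are present and all other probes are low. Thus the probes show $J_1,\dots,J_k$, and $\varphi$ is satisfiable.

\para{A satisfying assignment gives a solution.}
Encode it by numbers $J_i$ and values of the hubs, and extend it to the system with probes showing $J_1,\dots,J_k$. Delete the $K$ arcs of Lemma~\ref{lem:network}(b) and the toll arcs of the high probes. Add the routes $(i,J_i)$. This makes $K+Q-1$ edits.

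The distances of network vertices still equal the potential. Indeed, a surviving toll arc costs the value of its probe. By downward induction on $i$, we have $d_H(u_{i+1})\in(5\eta,6\eta]$. So the path from $y_{iJ_i}$ along its route costs more than $7\eta\ge b_{J_i}$. Also, every path from $u_i$ through an exit or a probe costs more than $6\eta$, which is at least the value of $u_i$. In particular $d_H(o)=\Lambda$. Moreover, $d_H(s')=\Lambda-1$.

The agent therefore goes from $s$ to $s'$. It continues to $s''$, because $\beta(\Lambda+6\eta)<\Lambda-1$, and then to $u_1$.

At $u_i$, the added route has perceived cost at most $4.5\eta$. The surviving arcs to $t$ and the arcs to high probes have perceived cost above $5\eta$. The low probes have index above $J_i$, so the arcs to them have larger keys than the route. Thus the agent enters $y_{iJ_i}$.

There, the route has perceived cost at most $\beta\cdot8\eta\le4\eta$, and the surviving arcs to $t$ cost more than $6\eta$. So the agent follows the route to $u_{i+1}$. It finally traverses $u_{k+1}t$. All perceived costs on this run are at most $2\Lambda\le\beta r$, so it never quits.
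\end{proof}

\begin{theorem}\label{thm:exponent}
Let $\varepsilon>0$. Suppose that \tpe{} with arbitrary ties, given a tree decomposition of width $\tau$, can be solved
\begin{itemize}
\item in time $f(\tau)|L|^{(3-\varepsilon)\tau}\poly$, with $\beta$ part of the input, or
\item in time $f(\tau)(N+1)^{(2-\varepsilon)\tau}\poly$, for $\beta=1/2$.
\end{itemize}
Then, for some $\varepsilon'>0$, satisfiability of arbitrary Boolean formulas $\varphi$ with $\nu$ variables can be decided in time $2^{(1-\varepsilon')\nu}|\varphi|^{\Oh(1)}$.
\end{theorem}
\begin{proof}
We may assume $\varepsilon<1$. We use the strict case of Lemma~\ref{lem:hubs}.

For the first statement, put $d=3$, $\beta=\eta/(2\eta+1)$, and use all $M=\eta^2$ pairs $(a,b)$, sorted by $a+\beta b$. These values are distinct. If $a+\beta b=a'+\beta b'$, then $2\eta+1$ divides $b-b'$, so $b=b'$ and $a=a'$. For the second statement, put $d=2$, $\beta=1/2$, $M=\eta$ and $(a_j,b_j)=(j,7\eta)$. In both cases $M\eta=\eta^d$.

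Split the variables evenly into a constant number $k$ of blocks, and let $\eta=2^{\lceil\nu/(dk)\rceil}$. We have $|L|\le N+1=\Oh(k\eta)$. So we decide satisfiability in time
\[
\Oh_k(1)\cdot\eta^{(d-\varepsilon)(k+5)+c_0}\,|\varphi|^{c_0},
\]
where the constant $c_0$ does not depend on $k$. For large $k$, the exponent of $\eta$ is at most $(d-\varepsilon/2)k$. This gives $\varepsilon'=\varepsilon/(2d)$.
\end{proof}

\begin{theorem}\label{thm:order}
With a fixed order, \tpe{} is $\W1$-hard for $\tw+|L|$, even for $\beta=1/2$.
\end{theorem}
\begin{proof}
Apply the ordered case of Lemma~\ref{lem:hubs} to the clique formula, with its $k=\kappa$ groups as blocks. Take $\eta=1$, $M=2^{\lceil\log_2n_0\rceil}$, and $(a_j,b_j)=(1,7)$ for all $j$. The reduction takes polynomial time, and gives $\tw\le\kappa+5$ and $|L|\le N+1=\Oh(\kappa)$.
\end{proof}

\section{Conclusion}

We have weakened the dependence on path costs in the treewidth algorithm for \tpe{} in two ways. An exact algorithm needs only the segments of each bag, which makes the exponent linear for vertex cover and feedback vertex set. If we compete with solutions that have a margin, the number of path costs can be replaced by a quantity logarithmic in the largest cost. On the other hand, short paths do not make the problem fixed-parameter tractable in the treewidth unless $\FPT=\W1$.

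Two questions remain. Is the factor $(\log W)^{\Oh(\tw)}$ in Theorem~\ref{thm:margin} necessary? And for a fixed bias and arbitrary ties, what is the best exponent in terms of $|L|$ rather than $N$? Our upper bound has coefficient $3$, while the reduction of Theorem~\ref{thm:exponent} for $\beta=1/2$ reaches only $2$.

\appendix
\section{Appendix. The Dynamic Program}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
Let $a$ be a node, $\theta$ a state of $a$, and $X\subseteq B_a\times\{1,2\}$. Consider the choices of compatible states in the subtree of $a$ that use $\theta$ at $a$, together with a set of allowed arcs assigned to this subtree. Let $\OPT(a,\theta,X)$ be the least number of edits among the arcs assigned to the subtree, subject to two conditions:
\begin{itemize}
\item the demands of $B_a$ met by the chosen arcs are exactly those in $X$;
\item all active demands of vertices that occur in the subtree but not in $B_a$ are met.
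\end{itemize}
For fixed $a$ and $\theta$, start with value $0$ at $X=\emptyset$ and $\infty$ elsewhere. Then process the arcs assigned to $a$ and the children of $a$ one at a time, always keeping the minimum for each $X$.

\para{Arcs.}
An arc may be left out, which costs $1$ if it is in $E(G)$ and $0$ otherwise. An allowed arc may instead be included, which costs $1$ if it is in $A$ and $0$ otherwise. Including it adds the demands it meets to $X$.

\para{Children.}
For a child $b$, an entry $\OPT(b,\theta',X')$ may be used if $\theta'$ is compatible with $\theta$ and $X'$ contains all active demands of $B_b\setminus B_a$. The latter condition is necessary, because no arc assigned outside the subtree of $b$ has its tail in $B_b\setminus B_a$. We add the value of the entry, and add the demands of $B_a$ in $X'$ to $X$. Different children and the node $a$ have disjoint sets of assigned arcs, so each edit is counted once.

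\para{Correctness and running time.}
Induction over the tree shows that these steps compute $\OPT$. The answer is the least entry at the root whose set $X$ contains all active demands, and $H$ is recovered by tracing back the choices.

There are $2^{\Oh(\tau)}$ sets $X$, and each tree edge involves at most $S^2$ pairs of states. Suppose now that compatibility means agreement on $B_a\cap B_b$. Discard the entries of $b$ that miss an active demand of $B_b\setminus B_a$. Sort the others by the restrictions of $\theta'$ and $X'$ to $B_a\cap B_b$, and keep the best entry of each group. Each state of $a$ then needs only $2^{\Oh(\tau)}$ lookups, which gives the second bound.
\end{proof}

\end{document}
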